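# A Short Proof of the Equilibrium of Public Wi-Fi Monetization via Advertising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Cheung, Gao, and Huang modeled advertising sponsored Wi-Fi as a three-stage Stackelberg game with uniformly distributed user and advertiser types and exponentially decaying advertiser popularity. We give a short, self-contained proof of their characterization of its equilibrium. This includes their two main conclusions. First, the advertising price does not depend on the revenue sharing policy. Second, the advertising and Wi-Fi prices are non-decreasing in the advertising concentration level and non-increasing in the visiting frequency. The proof replaces the advertising price by the average exposure that an active advertiser buys. The advertising revenue then factors into two values of the function $ze^{-z}$, which gives both the optimal price and its monotonicity. One argument covers the large advertising market with positive advertiser density and every finite market. For finite markets, the original analysis stopped at the advertising price.

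**Index Terms:** Wi-Fi advertising, Stackelberg game, revenue sharing, comparative statics.

## I. Introduction

### A. Motivations

A venue owner (VO) with a public hotspot can charge mobile users (MUs) for access, or give them free access and sell their attention to advertisers (ADs). Yu *et al.* [1] studied a VO that does both and passes part of its advertising revenue to an ad platform. Their main result is the sub-game perfect equilibrium (SPE) of this game, together with its dependence on the venue's parameters. It is stated as Propositions 1–8 of [1].

The proofs in [1] proceed by cases:

- The advertising price needs two cases. One of them has two price regimes and five subcases, whose optimal revenues must be compared.
- The sharing policy needs four cases, three of which contain a further comparison.
- Each monotonicity statement for the Wi-Fi price is split into three situations and uses auxiliary parameter thresholds.

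After computing the advertising price, [1] passes to a market with infinitely many ADs. A footnote there reports that the finite market can be solved in seven regimes with the same main results, but omits that analysis. Our aim is a proof that needs none of these comparisons or thresholds.

### B. Contributions

For $k=1,\dots,8$, Proposition $k$ below contains Proposition $k$ of [1]. No result of [1] is used in the proofs, and its numerical observations are outside our scope.

- *Factorization of the advertising revenue:* In a suitable variable $y$, the revenue is a constant times $f(u)f(y)$, where $f(z)=ze^{-z}$ and $u$ is a truncation of $y$. It peaks at $y=1$ for all parameter values.
- *A single peak for the ad platform:* The platform's revenue also rises and then falls, so its optimal policy is the peak or the upper bound, whichever is smaller.
- *Monotonicity by inspection:* The impacts of the parameters are read from these formulas, without differentiating in the parameters.
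- *Finite and large markets together:* The same lines prove both. The piecewise formulas of [1] follow by evaluating minima and maxima (Appendix H).

### C. Related Work

The closest work is [1], which has a conference version [2]. The model, the results being reproved, and the indicator $\Omega$ are due to its authors. Our treatment of Stage III, of the Wi-Fi price under a fixed policy, and of the welfare accounting is essentially theirs. They also used unimodality, separately within each price regime. We know of no proof of their result other than their own.

Bergemann and Bonatti [3] earlier studied a market with infinitely many ADs and exponentially decaying market shares. Working with advertising revenue per viewer is standard in media economics, as in Anderson and Coate [4]. Letting a monopolist choose a quantity instead of a price is classical; see Bulow and Roberts [5]. Zhou and Liu [6] and Yu, Wei, and Berry [7] later analyzed related games with different payoffs. What we add is the variable $y$, the factorization (7), and their use in the sensitivity analysis.

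## II. System Model

We recall the game of [1]. Its parameters satisfy $N,\theta_{\max},\lambda,a>0$, $\beta,\gamma\in(0,1]$, and $\epsilon\in(0,\frac13)$.

### A. MUs' Access Choices

There are $N$ MUs, with types $\theta$ uniform on $[0,\theta_{\max}]$. Each demands $\lambda$ time segments on average, and $\lambda$ is called the *visiting frequency*. A segment gives payoff $\theta-p_f$ under the *premium access*, where $p_f$ is the Wi-Fi price. It gives $(1-\beta)\theta$ under the *advertising sponsored access*.

We write $x$ for the fraction of sponsored MUs ($\varphi_a$ in [1]). Each sponsored segment carries one ad space, so there are $\lambda Nx$ ad spaces.

### B. ADs' Advertising Model

There are $M$ ADs, with types $\sigma$ uniform on $[0,\sigma_{\max}]$. The expected number of ADs per unit of type is $\eta=M/\sigma_{\max}$. A type-$\sigma$ AD has popularity $s(\sigma)=\gamma e^{-\gamma\sigma}$, where $\gamma$ is the *advertising concentration level*. If it buys $m\ge0$ ad spaces at unit price $p_a$, its payoff is

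$$\Pi^{\rm AD}=aNx\,s(\sigma)\left(1-e^{-m/(Nx)}\right)-p_am.\tag{1}$$

If $x=0$, no ad spaces are traded.

In a *finite market*, $M$ and $\sigma_{\max}$ are positive and finite. In the *large market*, $M=\sigma_{\max}=\infty$, the density $\eta\in(0,\infty)$ is given, and we read $1/M$ as $0$. Proposition 2 shows that this agrees with the limit taken in [1]. Unless stated otherwise, our statements apply to both markets. We abbreviate

$$\kappa\triangleq\frac{2\eta}{\gamma},\qquad b\triangleq\frac{\gamma\sigma_{\max}}{2}=\frac M\kappa .$$

### C. Three-Stage Stackelberg Game

In Stage I, the ad platform picks its share $\delta\in[0,1-\epsilon]$ of the ADs' payments. In Stage II, the VO picks $p_f\ge0$ and $p_a>0$ so that the ADs' expected total demand $Q$ is at most $\lambda Nx$. (A zero advertising price would make demand unbounded.) In Stage III, the MUs and ADs respond. The revenues of the VO and the ad platform are

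$$\Pi^{\rm VO}=\lambda Np_f(1-x)+(1-\delta)p_aQ,\qquad \Pi^{\rm APL}=\delta p_aQ.\tag{2}$$

We find the SPE by backward induction. The propositions are proved in the appendix.

## III. Stage III: MUs' Access and ADs' Advertising

### A. MUs' Optimal Access

An MU strictly prefers the sponsored access exactly when $\beta\theta<p_f$, and the indifferent type has measure zero. All prices $p_f\ge\beta\theta_{\max}$ therefore give $x=1$ and the same payoffs. As in [1], we identify these prices with $\beta\theta_{\max}$, and uniqueness is understood under this convention. Then

$$p_f=\beta\theta_{\max}x,\qquad 0\le x\le1.\tag{3}$$

### B. ADs' Optimal Advertising

For $x>0$, the payoff (1) is strictly concave in $m$, with derivative $as(\sigma)e^{-m/(Nx)}-p_a$. Its unique maximizer is

$$m^*=Nx\max\{t-\gamma\sigma,\,0\},\qquad t\triangleq\ln\frac{a\gamma}{p_a}.\tag{4}$$

Nothing is sold if $p_a\ge a\gamma$. Otherwise the *active* ADs, those who buy, have types between $0$ and $\sigma_T=\min\{t/\gamma,\sigma_{\max}\}$. Their expected number is $\rho=\eta\sigma_T$.

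## IV. Stage II: VO's Wi-Fi and Advertising Pricing

### A. VO's Optimal Advertising Price

Fix $\delta$ and $p_f>0$, and let $q=Q/(Nx)$ be the number of ad spaces sold per sponsored MU. By (4), $q$ depends on $p_a$ but not on $p_f$ or $\delta$. The VO's advertising revenue is $p_aq$ times the positive factor $(1-\delta)Nx$, which leaves the following problem.

**Problem 1.** *Maximize $p_aq$ over $0<p_a<a\gamma$, subject to $q\le\lambda$.*

We now change variables. Put

$$u\triangleq\frac{\gamma\sigma_T}{2}=\min\left\{\frac t2,\,b\right\},\qquad y\triangleq t-u.$$

The purchase (4) is affine in $\sigma$ on the active interval, so its average is its value at the midpoint, namely $Nxy$. Thus $y$ is the *average exposure*: the number of ads that an average active AD shows per sponsored MU. In particular, $q=\rho y$.

We have $y\ge u$, with equality whenever $u<b$. Hence $u=\min\{y,b\}$ and $t=y+\min\{y,b\}$. The last expression is an increasing bijection of $(0,\infty)$, so the VO may choose $y>0$ in place of $p_a$. In this variable,

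$$u=\min\{y,b\},\qquad p_a=a\gamma e^{-u-y},\tag{5}$$

$$\rho=\kappa u=\min\{\kappa y,M\},\qquad q=\kappa uy=\min\{\kappa y^2,My\}.\tag{6}$$

Multiplying $p_a$ by $q$ gives the key identity

$$\boxed{\,p_aq=2a\eta\,f(u)\,f(y),\qquad f(z)\triangleq ze^{-z}.\,}\tag{7}$$

Since $f'(z)=(1-z)e^{-z}$, the function $f$ strictly increases on $(0,1]$ and strictly decreases on $[1,\infty)$. This shape determines the solution: the VO takes $y$ as close to $1$ as its capacity allows.

**Proposition 1 (Advertising price).** *For every $\delta$ and every $p_f>0$, the VO has the same unique optimal advertising price $p_a^*=a\gamma e^{-u^*-y^*}$, where*

$$y^*=\min\left\{1,\ \max\left\{\sqrt{\lambda/\kappa},\ \lambda/M\right\}\right\},\qquad u^*=\min\{y^*,b\}.\tag{8}$$

*At this price,*

$$q^*=\min\{\lambda,\kappa,M\},\qquad \rho^*=\min\{\sqrt{\lambda\kappa},\kappa,M\}.\tag{9}$$

We write the optimal value of Problem 1 as

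$$p_a^*q^*=ag,\qquad g\triangleq2\eta f(u^*)f(y^*)>0.\tag{10}$$

**Proposition 2 (Advertising price in the large market).** *If $\gamma\sigma_{\max}\ge2$, and in particular in the large market, then*

$$u^*=y^*=\min\left\{1,\sqrt{\frac{\lambda\gamma}{2\eta}}\right\},\qquad p_a^*=a\gamma e^{-2y^*},\qquad g=2\eta\,(y^*)^2e^{-2y^*}.\tag{11}$$

*These values are also the limits of the finite-market values as $M,\sigma_{\max}\to\infty$ with $M/\sigma_{\max}\to\eta$. The limit statement includes $\eta=0$, with $y^*=1$.*

Thus the asymptotic price of [1], evaluated at $\eta=M/\sigma_{\max}$, is already exact when $\gamma\sigma_{\max}\ge2$.

### B. VO's Optimal Wi-Fi Price

Following [1], define the *equilibrium indicator*

$$\Omega\triangleq\frac{\lambda\beta\theta_{\max}}{ag}.\tag{12}$$

Substituting (3) and (10) into (2) gives the VO's remaining problem.

**Problem 2.** *Maximize $\Pi^{\rm VO}=agN\,x\,(1+\Omega-\delta-\Omega x)$ over $0\le x\le1$.*

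**Proposition 3 (Wi-Fi price under $\delta$).** *The unique solution of Problem 2 is*

$$x(\delta)=\min\left\{1,\ \frac{1+\Omega-\delta}{2\Omega}\right\}.\tag{13}$$

*Equivalently, the VO's unique optimal Wi-Fi price is*

$$p_f^*(\delta)=\frac{\beta\theta_{\max}}2+\min\left\{\frac{(1-\delta)ag}{2\lambda},\ \frac{\beta\theta_{\max}}2\right\}.\tag{14}$$

In the degenerate limit $\eta=0$, we have $g=0$. The VO then maximizes $x(1-x)$, so (14) remains true. However, $\Omega$ is undefined and every policy earns the platform zero. The remaining results therefore need $\eta>0$, both here and in [1].

## V. Stage I: Ad Platform's Revenue Sharing

By (2), (10), and (13), the ad platform faces the following problem.

**Problem 3.** *Maximize $\Pi^{\rm APL}=agN\,\delta\,x(\delta)$ over $0\le\delta\le1-\epsilon$.*

**Proposition 4 (Revenue sharing policy).** *The unique solution of Problem 3 is*

$$\delta^*=\min\left\{1-\epsilon,\ \max\left\{1-\Omega,\ \frac{1+\Omega}2\right\}\right\}\ \ge\ \frac23.\tag{15}$$

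**Proposition 5 (Wi-Fi price at the equilibrium).** *The unique equilibrium Wi-Fi price is $p_f^*=\beta\theta_{\max}x^*$, where*

$$x^*=\min\left\{1,\ \max\left\{\frac12+\frac{\epsilon}{2\Omega},\ \frac14+\frac1{4\Omega}\right\}\right\}\ \ge\ \frac12.\tag{16}$$

This completes the SPE. Formula (16) shows directly that $x^*$ is non-increasing in $\Omega$.

## VI. Social Welfare Analysis

The social welfare $\rm SW$ is the sum of the payoffs of the ad platform, the VO, the MUs, and the ADs.

**Proposition 6 (Social welfare).** *At the equilibrium,*

$${\rm SW}=\frac{\lambda N}2\left(\theta_{\max}-p_f^*x^*\right)+Nx^*\left(a\eta\left(1-e^{-2u^*}\right)-p_a^*\rho^*\right).\tag{17}$$

*In the large market, the second summand equals*

$$\eta Nx^*\left(a-\frac{p_a^*}\gamma\left(1+\ln\frac{a\gamma}{p_a^*}\right)\right).$$

## VII. Impact of System Parameters

We vary $\gamma$ or $\lambda$ and hold the other model parameters fixed, including $M$, $\sigma_{\max}$, and $\eta$.

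**Proposition 7 (Advertising concentration level).** *As functions of $\gamma$:*

1. *the advertising price $p_a^*$ is strictly increasing;*
2. *the expected number $\rho^*$ of active ADs is non-increasing, and is strictly decreasing wherever $\rho^*<M$, hence everywhere in the large market;*
3. *the Wi-Fi price $p_f^*$ is non-decreasing;*
4. *the premium fraction $1-x^*$ is non-increasing.*

**Proposition 8 (Visiting frequency).** *As functions of $\lambda$:*

1. *$p_a^*$ is non-increasing;*
2. *$\rho^*$ is non-decreasing;*
3. *$p_f^*$ is non-increasing;*
4. *$1-x^*$ is non-decreasing.*

The two parameters act in opposite directions on $ag/\lambda$, the advertising revenue per available ad space. A larger $\gamma$ moves both factors in (7) toward their peak. A larger $\lambda$ can only lower both the price of an ad space and the fraction of ad spaces sold.

## VIII. Conclusion

We reproved the equilibrium and sensitivity results of [1] by expressing the advertising revenue in terms of the average exposure. The same proof supplies the finite-market analysis that [1] omitted. The factorization relies on exponential popularity and uniform AD types, and we make no claim for other distributions.

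## Appendix

### A. Proof of Proposition 1

As $y$ grows, $u$ equals $y$ until it reaches $b$, and is constant afterwards. So $f(u)$ either moves together with $f(y)$ or stays fixed. Both are positive, so the revenue (7) strictly increases for $y\le1$ and strictly decreases for $y\ge1$.

By (6), $q$ strictly increases with $y$ and reaches $\lambda$ at $\bar y=\max\{\sqrt{\lambda/\kappa},\lambda/M\}$. The unique optimum is therefore $y^*=\min\{1,\bar y\}$, which is (8).

The values of $q$ at $y=1$ and $y=\bar y$ are $\min\{\kappa,M\}$ and $\lambda$, and $q^*$ is the smaller of them. Finally, (6) gives

$$\rho^*=\min\left\{\kappa,\ \max\{\sqrt{\lambda\kappa},\lambda\kappa/M\},\ M\right\}.$$

The term $\lambda\kappa/M$ can be dropped, since it exceeds $\sqrt{\lambda\kappa}$ only when $\sqrt{\lambda\kappa}>M$. ∎

### B. Proof of Proposition 2

If $b\ge1$, then $u=y$ and $q=\kappa y^2$ for all $y\le1$. The optimum is the largest feasible $y\le1$, namely $\min\{1,\sqrt{\lambda/\kappa}\}$. This gives (11).

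As $\sigma_{\max}\to\infty$, the condition $b\ge1$ eventually holds. The values (11) depend on $M$ and $\sigma_{\max}$ only through $\eta$. They are continuous in $\eta$, with $y^*=1$ for all small $\eta$, so the limit statement follows. ∎

### C. Proof of Proposition 3

The objective is a strictly concave quadratic with vertex at $(1+\Omega-\delta)/(2\Omega)>0$. This gives (13), and then (3) and (12) give (14). ∎

### D. Proofs of Propositions 4 and 5

Define $x(\delta)$ by (13) for all real $\delta$. The continuous function $\delta x(\delta)$ equals $\delta$ up to the point $1-\Omega$. From there on, it is a strictly concave quadratic with vertex at $(1+\Omega)/2$. It therefore strictly increases up to the larger of these two points and strictly decreases afterwards. Truncating this peak at $1-\epsilon$ gives $\delta^*$. The bound in (15) holds because $1-\epsilon>\frac23$, and the falling line $1-\Omega$ meets the rising line $(1+\Omega)/2$ at height $\frac23$.

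The function $x(\cdot)$ is non-increasing, so it interchanges minima and maxima. Since $x(1-\Omega)=1$ is its largest value,

$$x(\delta^*)=\max\left\{x(1-\epsilon),\ x\!\left(\tfrac{1+\Omega}2\right)\right\}.$$

By (13), this is (16). ∎

### E. Proof of Proposition 6

All payments cancel in the sum, leaving the gross utilities of the MUs and the ADs. By (3), the MUs contribute

$$\lambda N\left(\frac{\theta_{\max}}2-\int_0^{x^*\theta_{\max}}\frac{\beta\theta}{\theta_{\max}}\,d\theta\right)=\frac{\lambda N}2\left(\theta_{\max}-p_f^*x^*\right).$$

An active AD satisfies $as(\sigma)e^{-m^*/(Nx^*)}=p_a^*$, so its gross utility in (1) is $Nx^*(as(\sigma)-p_a^*)$. Integrating against $\eta\,d\sigma$ over $[0,\sigma_T]$ gives the second summand of (17).

In the large market, $2u^*=\ln(a\gamma/p_a^*)$ and $\rho^*=2\eta u^*/\gamma$, which gives the stated form. ∎

### F. Proof of Proposition 7

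Increase $\gamma$. Then $\kappa$ strictly decreases, and (9) gives item 2.

By (8), $u^*$ and $y^*$ do not decrease. They stay in $(0,1]$, where $f$ is increasing, so $g$ does not decrease by (10). Hence $\Omega$ does not increase, and (16) gives items 3 and 4.

For item 1, write $p_a^*=ag/q^*$. The numerator does not decrease, and by (9) the denominator does not increase. One of these changes is strict:

- If initially $u^*<1$, then $u^*=\rho^*/\kappa=\min\{\sqrt{\lambda/\kappa},1,M/\kappa\}$ strictly increases, and so does $g$.
- If initially $u^*=1$, then $y^*=1$ and $q^*=\kappa$, so $q^*$ strictly decreases by (9). ∎

### G. Proof of Proposition 8

By (8), $y^*$ is non-decreasing in $\lambda$. The relations (5) and (6) do not involve $\lambda$, so items 1 and 2 follow. By (9), (10), and (12),

$$\frac{\beta\theta_{\max}}{\Omega}=p_a^*\cdot\min\left\{1,\frac\kappa\lambda,\frac M\lambda\right\}.$$

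Both factors on the right are positive and non-increasing in $\lambda$. Hence $\Omega$ is non-decreasing, and (16) gives items 3 and 4. ∎

### H. Piecewise Form of the Equilibrium

For comparison with the statements printed in [1], we evaluate the minima and maxima above.

Put $\ell=\lambda/M$ in a finite market, so that $\lambda/\kappa=\ell b$. Then (8) reads as follows, and the last column is Proposition 1 of [1].

| Parameters | $u^*$ | $y^*$ | $p_a^*$ |
|---|---|---|---|
| $\ell\le\min\{b,1,1/b\}$ | $\sqrt{\ell b}$ | $\sqrt{\ell b}$ | $a\gamma e^{-\sqrt{2\lambda\gamma\sigma_{\max}/M}}$ |
| $b<\ell\le1$ | $b$ | $\ell$ | $a\gamma e^{-(\gamma\sigma_{\max}/2+\lambda/M)}$ |
| $b<1<\ell$ | $b$ | $1$ | $a\gamma e^{-(\gamma\sigma_{\max}/2+1)}$ |
| otherwise ($b\ge1$ and $\ell b>1$) | $1$ | $1$ | $a\gamma e^{-2}$ |

The three expressions in (15) meet pairwise at $\Omega=\epsilon$, $\frac13$, and $1-2\epsilon$. Using (13) and $\beta\theta_{\max}/\Omega=ag/\lambda$, we obtain Propositions 4 and 5 of [1].

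| $\Omega$ | $\delta^*$ | $p_f^*$ |
|---|---|---|
| $(0,\epsilon]$ | $1-\epsilon$ | $\beta\theta_{\max}$ |
| $(\epsilon,\frac13]$ | $1-\Omega$ | $\beta\theta_{\max}$ |
| $(\frac13,1-2\epsilon)$ | $\frac{1+\Omega}2$ | $\frac{\beta\theta_{\max}}4+\frac{ag}{4\lambda}$ |
| $[1-2\epsilon,\infty)$ | $1-\epsilon$ | $\frac{\beta\theta_{\max}}2+\frac{ag\epsilon}{2\lambda}$ |
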